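# Barely Better than Nothing

Claude

*Autonomous unpublished manuscript*

## Worst-Case Limits of Redescribing and Ranking Sets of Tiles

**Abstract.** Tatti and Vreeken compare data mining results on binary data through a maximum entropy distance between sets of noisy tiles. They use it to redescribe one result with tiles from another, and to rank tiles so that the first few carry most of the information. Both tasks are solved greedily. We ask how much better any efficient algorithm can do in the worst case.

Without background knowledge, we determine the answer including its leading constant. Let the data have $N$ entries. The empty redescription has distance 1. For every fixed $\delta>0$, it is NP-hard to find anything better, even when a redescription of distance at most $(1+\delta)/(N^2\ln 2)$ exists. With $1-\delta$ in place of $1+\delta$, the task is easy. For selecting the $k$ most informative tiles, the best approximation ratio is $(2\ln 2+o(1))N^2$ unless P = NP, and the first greedy tile already attains it.

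Both tasks stay hard when the candidates are itemsets. If the target is the column margins, beating the empty redescription is NP-hard even when the optimum is below any fixed $\varepsilon>0$. If row and column margins are the background knowledge, and the optimum is at least one nat, the best ratio for selection is $\sqrt N$ up to logarithmic factors, unless P = NP.

## 1 Introduction

An analyst who runs several mining algorithms soon has more results than time to read them. It then matters which parts of one result repeat another, and which parts should be read first.

Tatti and Vreeken (2012) made both questions precise for binary data. They express a result as a set of tiles, that is, submatrices with known density, and compare the maximum entropy models of these sets. Their algorithm FRUITS looks for the subset of candidate tiles closest to a target result. Their algorithm FITAMIN orders tiles by the information they add. They prove that optimal redescription is NP-hard, and give no approximation guarantee for either algorithm.

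There is reason to hope for guarantees. For exact tiles without background knowledge, information is covered area, so every prefix of the greedy ranking is within $1-1/\mathrm e$ of optimal. For redescription we would be content with much less: if an almost perfect redescription exists, we would like to find a mediocre one.

In this paper we show that even this is out of reach in general. Write
$$\theta=\frac1{N^2\ln 2},$$
where $N$ is the number of entries in the data. Assuming P ≠ NP, the best guarantees available in polynomial time are as follows.

| Task | Candidates | Background | Best guarantee | Theorems |
|---|---|---|---|---|
| Redescription | noisy tiles | none | additive error $1-(1+o(1))\theta$ | 1, 2 |
| Redescription | itemsets | none | no constant additive error below 1 | 4 |
| Best $k$ tiles | noisy tiles | none | ratio $(2+o(1))/\theta$ | 3 |
| Best $k$ tiles, optimum at least 1 | itemsets | row and column margins | ratio $\sqrt N$, up to logarithmic factors | 5, 6 |

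For comparison, returning the empty redescription has additive error at most 1. The optimal algorithm improves on this by only about $\theta$.

The sharp bounds rest on one construction. A tile set that carries any information carries between $1/(2N)$ and $N\ln2$ nats. We build tile sets that jump from one end of this range to the other when we add a tile that says nothing on its own.

Section 2 fixes notation, and Section 3 gives the construction. We apply it to redescription in Section 4 and to ranking in Section 5, and turn to itemsets in Section 6. Related work, discussion and conclusions follow in Sections 7–9. All proofs are in Appendix A.

## 2 Preliminaries

A *dataset* $D$ is a binary $n$-by-$m$ matrix with $N=nm$ entries. A *tile* is a set of rows times a set of columns, and its frequency is its proportion of ones in $D$. A tile is *exact* if its frequency is 0 or 1. The tile of an *itemset* consists of its columns and all rows that contain it. A *margin* is a tile consisting of one full row or column, and the *density* is the tile containing everything.

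The model of a tile set $\mathcal S$ is the maximum entropy distribution over datasets under which every tile has its observed frequency in expectation. We write $H(\mathcal S)$ for its entropy, and $h$ for binary entropy, both in nats. We use two results of Tatti and Vreeken (2012, Theorem 2 and Corollary 2): the entries are independent in the model, and $KL(\mathcal S\,\|\,\mathcal S')=H(\mathcal S')-H(\mathcal S)$ whenever $\mathcal S'\subseteq\mathcal S$.

It is convenient to centre the data. Let $\sigma=2D-1$, and represent entry probabilities $p$ by $x=2p-1\in[-1,1]^{n\times m}$. Write $x(T)$ for the sum of $x$ over $T$. We say that $x$ *fits* $\mathcal S$ if $x(T)=\sigma(T)$ for all $T\in\mathcal S$. A tile is *balanced* if $\sigma(T)=0$.

The *cost* of $x$ is $\sum_e\varphi(x_e)$, where
$$\varphi(t)=\ln2-h\Big(\frac{1+t}2\Big)=\sum_{i\ge1}\frac{t^{2i}}{2i(2i-1)} .$$
By independence, the *information* $I(\mathcal S)=N\ln 2-H(\mathcal S)$ is the least cost of a matrix that fits $\mathcal S$.

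For background knowledge $\mathcal B$, let $I_{\mathcal B}(\mathcal S)=I(\mathcal S\cup\mathcal B)-I(\mathcal B)$. The distance of Tatti and Vreeken is then
$$d(\mathcal V,\mathcal T;\mathcal B)=2-\frac{I_{\mathcal B}(\mathcal V)+I_{\mathcal B}(\mathcal T)}{I_{\mathcal B}(\mathcal V\cup\mathcal T)},\tag{1}$$
with $d=1$ if the denominator vanishes. We omit $\mathcal B$ when it is empty.

**Lemma 1.**

(a) *$I$ is monotone and at most $N\ln2$.*

(b) *The cheapest way to give $a$ entries the sum $y$ is to spread it evenly, which costs $a\varphi(y/a)\le y^2/a$. For $y=\pm1$ the cost is $\psi(a):=a\varphi(1/a)=1/(2a)+O(a^{-3})$.*

(c) *If every tile of $\mathcal S$ is balanced, then $I(\mathcal S)=0$. Otherwise $I(\mathcal S)\ge1/(2N)$.*

(d) *$I(\mathcal S)$ and the entry probabilities of the model can be computed to any inverse-polynomial accuracy in polynomial time.*

*Proof.* See Appendix A. ∎

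## 3 Hiding Information in Tiles

Let the number of rows $n\ge3$ be odd. We write $[c_1,c_2,\dots]$ for the tile with all rows and the listed columns, or groups of columns.

A *wire* is a pair of columns, one all ones and the other all zeros. We use the same symbol for a wire and for its *value*, the sum of $x$ over it. A tile made of wires is balanced, so $[y_1,\dots,y_r]$ imposes the equation $y_1+\dots+y_r=0$. Unless we say otherwise, a value given to a wire or a column is spread evenly.

A *vault* attached to a wire $z$ has the following columns:

- a *key* $\kappa$, whose entries alternate, so that $\sigma(\kappa)=\pm1$;
- two *reference* columns, one all ones and one all zeros;
- the *bulk*, which has $r$ columns of ones and $r$ columns of zeros.

It has the following $3n-1+2r$ tiles, all balanced:

- each pair of consecutive entries of the key;
- in each row, the pair of reference entries;
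- in each row, the key entry together with the reference entry of opposite value;
- for each bulk column $c$, the tile $[c,c',z]$, where $c'$ is the reference column of opposite value.

**Lemma 2.**

(a) *Suppose $x$ fits the tiles of a vault and $z=0$. Then $|x(\kappa)|\le1$ and the bulk sums to 0. If moreover $x(\kappa)=\sigma(\kappa)$, then $x=\sigma$ on the whole vault.*

(b) *Let $|t|\le1$. If $x=t\sigma$ on the vault and $z=0$, then $x$ fits its tiles.*

(c) *Let $|\gamma|\le1$. If $x$ equals $\gamma$ on the bulk and 0 on the key and references, and $z=-n\gamma$, then $x$ fits its tiles.*

*Proof.* See Appendix A. ∎

Now take $\sigma(\kappa)=1$, and add the tile $W$ consisting of the key and the bulk. It reports a surplus of a single one. While $z$ is free, the model can spread this surplus over the bulk at almost no cost. Once $z$ is known to be 0, the surplus must sit in the key, and this determines the whole vault.

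**Example 1.** For $n=3$ and $r=1$, the key, references, bulk and wire are
$$\left(\begin{array}{c|cc|cc|cc}1&1&0&1&0&1&0\\0&1&0&1&0&1&0\\1&1&0&1&0&1&0\end{array}\right).$$
By Lemma 2(c) with $\gamma=1/6$, the vault tiles and $W$ carry at most $6\varphi(1/6)+6\varphi(1/12)<0.11$ nats. The tile $[z]$ alone carries none. Together they carry $15\ln2\approx10.4$ nats.

## 4 Redescribing Sets of Tiles

**Problem 1 (REDESCRIBE).** Given a dataset, a target $\mathcal T$, candidates $\mathcal U$ and background knowledge $\mathcal B$, find $\mathcal V\subseteq\mathcal U$ minimising $d(\mathcal V,\mathcal T;\mathcal B)$.

We denote the minimum by OPT. The empty set has distance 1, so $\mathrm{OPT}\le1$. We first show that a very simple method is slightly better than returning nothing.

**Theorem 1.** *Let $\mathcal B=\emptyset$. Among the empty set, the single candidates, and the full set $\mathcal U$, one has distance at most*
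$$\mathrm{OPT}+1-\frac\theta{1+\theta}.$$

*Proof.* See Appendix A. ∎

By Lemma 1(c) and (d), we can find the best of these sets in polynomial time, up to an inverse-polynomial error. Hence additive error $1-(1-o(1))\theta$ is achievable. In particular, for fixed $\delta>0$ and large $N$, we can beat the empty set whenever $\mathrm{OPT}\le(1-\delta)\theta$.

Our main result is that this method is asymptotically optimal.

**Theorem 2.** *Fix $\delta>0$. For square datasets and $\mathcal B=\emptyset$, it is NP-hard to distinguish between $\mathrm{OPT}\le(1+\delta)\theta$ and $\mathrm{OPT}=1$.*

*Proof.* See Appendix A. ∎

The reduction is from 3-SAT, and uses two vaults that each fill about half of the data. The target determines the first. A redescription determines it too if it picks a literal from every clause. If it picks two complementary literals, however, then jointly with the target it also determines the second vault, and by (1) this cancels the gain.

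On these instances no single candidate has distance below 1. A greedy search that stops when no tile lowers the distance therefore returns the empty set, even when an almost perfect redescription exists.

The other kinds of background knowledge used by Tatti and Vreeken do not remove the obstacle.

**Corollary 1.** *Let $\mathcal B$ be the density, the column margins, or the row and column margins. In each case it is NP-hard to distinguish between $\mathrm{OPT}\le N^{-1/4}$ and $\mathrm{OPT}=1$.*

*Proof.* See Appendix A. ∎

## 5 Ranking Tiles

For $\mathcal L\subseteq\mathcal T$ and $I_{\mathcal B}(\mathcal T)>0$, equation (1) becomes $d(\mathcal L,\mathcal T;\mathcal B)=1-I_{\mathcal B}(\mathcal L)/I_{\mathcal B}(\mathcal T)$. Each prefix of a ranking is thus an answer to the following problem.

**Problem 2 (SELECT).** Given a dataset, $\mathcal T$, $\mathcal B$ and $k\ge1$, find $\mathcal L\subseteq\mathcal T$ with at most $k$ tiles maximising $I_{\mathcal B}(\mathcal L)$.

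FITAMIN is the greedy algorithm for this objective.

**Theorem 3.** *Let $\mathcal B=\emptyset$ and $I(\mathcal T)>0$.*

(a) *The first tile chosen by FITAMIN has distance at most $1-\theta/2$ from $\mathcal T$.*

(b) *Fix $\delta>0$ and $\rho\ge1$. For square datasets, it is NP-hard to distinguish the case where some set of at most $k$ tiles has distance 0 from the case where every set of at most $\rho k$ tiles has distance at least $1-(1+\delta)\theta/2$.*

*Proof.* See Appendix A. ∎

Unless P = NP, the best ratio for SELECT without background knowledge is therefore $(2\ln2+o(1))N^2$. Asymptotically, no efficient ranking can promise more after $\rho k$ tiles than FITAMIN promises after one.

## 6 Itemsets and Margins

Most tiles in a vault have frequency one half, and a pattern miner would hardly report them. We now restrict the candidates to tiles of itemsets.

**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$. Let $\mathcal B=\emptyset$, and let all candidates be tiles of itemsets. It is NP-hard to distinguish $\mathrm{OPT}\le\varepsilon$*

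(a) *from $\mathrm{OPT}\ge1-\varepsilon$, when the target is the tile of one itemset;*

(b) *from $\mathrm{OPT}=1$, when the target is the set of column margins.*

*Proof.* See Appendix A. ∎

In (a) all tiles are exact, so $d$ is the Jaccard distance. In (b) the target is a clustering with a single cluster. This is the simplest case of redescribing a clustering by patterns.

For selection, itemsets are easy when there is no background knowledge. This changes once the analyst knows the row and column margins.

**Theorem 5.** *Fix $\rho\ge1$. Let $\mathcal T$ consist of tiles of itemsets, and let $\mathcal B$ be the row and column margins. It is NP-hard to distinguish the case where some set of at most $k$ tiles has distance 0 from the case where every set of at most $\rho k$ tiles has distance at least $1-3\ln N/\sqrt N$.*

*Proof.* See Appendix A. ∎

The exponent is the right one. Let $p$ be the entry probabilities in the model of the margins. Let $Z(\mathcal L)$ be the sum of $1-p_e$ over the entries covered by $\mathcal L$, that is, the number of zeros the analyst expects there.

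**Theorem 6.** *Let $\mathcal B$ be the row and column margins, and let all tiles in $\mathcal T$ have frequency 1. For every $\mathcal L\subseteq\mathcal T$,*
$$Z(\mathcal L)\le I_{\mathcal B}(\mathcal L)\le2\sqrt N\ln(2N)\,Z(\mathcal L)+\tfrac12 .$$
*If the optimum of SELECT is at least 1, greedy maximisation of $Z$ approximates it within a factor $7\sqrt N\ln(2N)$.*

*Proof.* See Appendix A. ∎

## 7 Related Work

The distance, REDESCRIBE and both greedy algorithms are due to Tatti and Vreeken (2012). Their NP-hardness theorem concerns exact optimisation. We know of no earlier approximation bounds for their distance on noisy tiles.

For exact tiles, redescription resembles red-blue set cover (Carr et al. 2000) and positive-negative partial set cover (Miettinen 2008). Both are very hard to approximate multiplicatively, but this does not exclude a small additive error in a normalised distance. Boileau et al. (2025) show that the surplus of covered blue over covered red elements is hard to approximate within any constant. Our proof of Theorem 4 adapts the familiar connection between red-blue covering and label cover. Theorem 2 needs no PCP machinery, and locates the threshold exactly.

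De Bie (2011) scores exact tiles by their self-information under the model of the margins, and obtains a $1-1/\mathrm e$ guarantee through maximum coverage. Theorem 5 shows that no such guarantee is possible, unless P = NP, for the information gained by refitting the model. The algorithm of Theorem 6 is essentially his. Self-information lies between $Z$ and $I_{\mathcal B}$, so our bound holds for it too.

SELECT is an instance of the minimax entropy principle (Zhu et al. 1997). It is well known that features can be useless apart and useful together (Cover and Van Campenhout 1977), and that guarantees for greedy selection depend on limiting this effect (Das and Kempe 2011). Foster et al. (2015) prove bicriteria hardness for sparse regression. Under a stronger complexity assumption they allow a much larger excess of features than our constant $\rho$. They bound the residual error, whereas we bound the information captured.

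Two ingredients of our reductions are borrowed. Letting a set of linear equations succeed when it forces one variable to vanish is the idea behind span programs (Karchmer and Wigderson 1993). Encoding exact covers in linear equations follows Arora et al. (1997).

## 8 Discussion

Our results concern the worst case, and do not conflict with the good behaviour that Tatti and Vreeken observe on real data. They show that an explanation of this behaviour has to use properties of the data or of the tiles. Requiring exact tiles is not enough. A natural assumption to study is a bound on how far the joint information of tiles can exceed the sum of their individual contributions.

The sharp constants apply to empty background knowledge. We have not optimised the exponent in Corollary 1, and Theorem 4 covers only constant $\varepsilon$. Theorems 5 and 6 leave a gap of order $\ln^2N$, and we do not know whether FITAMIN itself meets the bound of Theorem 6.

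## 9 Conclusion

We determined how well tile sets can be redescribed and ranked in polynomial time without background knowledge, assuming P ≠ NP. Both answers are governed by the ratio between the smallest and the largest positive amount of information a tile set can carry, and very simple algorithms attain them. Restricting the candidates to itemsets leaves redescription hard, and leaves selection hard once the margins are known.

## A Proofs

Besides the NP-hardness of 3-SAT, we use two known hardness results.

**Gap cover** (Bellare et al. 1993; see Arora et al. 1997). Fix $c>1$. Given a finite set $X$, a family of its subsets and an integer $q\ge1$, it is NP-hard to distinguish the case where at most $q$ sets partition $X$ from the case where every cover needs more than $cq$ sets.

We may assume that the sets are non-empty and cover $X$. We may then add all singletons to the family, since this does not change the size of a smallest cover.

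**Label cover** (Arora et al. 1998; Raz 1998). For every $\eta>0$ there is a finite label set for which the following holds. Given a bipartite graph with a set of allowed label pairs on each edge, it is NP-hard to distinguish the case where some labelling satisfies all edges from the case where none satisfies more than an $\eta$ fraction.

### Proof of Lemma 1

Adding tiles shrinks the set of fitting matrices, and $\sigma$ always fits, at cost $N\ln2$. This gives (a).

The series for $\varphi$ gives $t^2/2\le\varphi(t)\le t^2\ln2$ and $\varphi(t)=t^2/2+O(t^4)$. Together with convexity this gives (b).

The zero matrix fits every balanced tile. An unbalanced tile $T$ has $|\sigma(T)|\ge1$, and so costs at least $1/(2|T|)$. This gives (c).

For (d), approximate $\varphi$ uniformly by a convex piecewise linear function with polynomially many rational pieces, and solve the resulting linear program. Since $\varphi''\ge1$, a fitting matrix whose cost is within $\eta$ of the minimum lies within Euclidean distance $\sqrt{2\eta}$ of the minimiser. ∎

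### Proof of Lemma 2

A balanced tile with two entries $e,e'$ says that $x_e\sigma_e=x_{e'}\sigma_{e'}$. These tiles connect all entries of the key and the references. They therefore hold exactly when $x=t\sigma$ on those three columns, for some $t\in[-1,1]$.

The tile of a bulk column $c$ then says that $x(c)=t\sigma(c)-z$. This proves (b), (c) and the first conclusion of (a). Finally, $x(\kappa)=\sigma(\kappa)$ means $t=1$. With $z=0$, each bulk column then sums to $\sigma(c)=\pm n$, which fixes all its entries. ∎

### Proof of Theorem 1

If $\mathrm{OPT}=1$, the empty set suffices. Otherwise let $\mathcal V$ be optimal, with distance $\varepsilon<1$. Write $F=I(\mathcal V\cup\mathcal T)=fN\ln2$, where $0<f\le1$.

By (1), $I(\mathcal V)+I(\mathcal T)=(2-\varepsilon)F$. Each term is at most $F$, so each is at least $(1-\varepsilon)F>0$. By Lemma 1(c), $\mathcal V$ contains an unbalanced tile $U$. Since $I(\mathcal T\cup\{U\})\le F$,
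$$1-d(\{U\},\mathcal T)\ge\frac{1/(2N)+(1-\varepsilon)F}F-1=\frac\theta{2f}-\varepsilon .$$
Since $I(\mathcal U)\ge I(\mathcal V)$ and $I(\mathcal U\cup\mathcal T)\le N\ln2$,
$$1-d(\mathcal U,\mathcal T)\ge(2-\varepsilon)f-1\ge2f-1-\varepsilon .$$
The first bound proves the claim if $2f\le1+\theta$, and the second proves it otherwise. ∎

### Proof of Theorem 2

We may assume that $\delta$ is rational and less than 1. Take a 3-CNF formula with $s$ clauses. Let $n$ be the least odd integer exceeding both $s^3$ and a sufficiently large constant depending on $\delta$. Set $N=n^2$ and
$$\alpha=\Big\lfloor\sqrt{n/(2+\delta)}\Big\rfloor,\qquad K=\lceil n^{3/4}\rceil .$$
All asymptotics are for $n\to\infty$, uniformly over the formula.

**The data.** The dataset is $n$-by-$n$ and has the following disjoint groups of columns:

- wires $z$, $\;y_1,\dots,y_\alpha$ and $g_0,\dots,g_K$;
- a wire $u_j$ for each clause $j$, and a wire $w_{j\ell}$ for each literal $\ell$ in clause $j$;
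- wires $v_\ell$ and $v_{\neg\ell}$ for the two literals of each variable;
- a column $\kappa_A$ with $\sigma(\kappa_A)=-1$;
- two vaults $R$ and $P$, both attached to $z$, whose keys satisfy $\sigma(\kappa_R)=1$ and $\sigma(\kappa_P)=-1$.

We make the vaults as wide as possible, subject to $P$ having two more columns than $R$. Leftover columns are zero and lie in no tile. Only $O(n^{3/4})$ columns lie outside the vaults. Hence the vaults have $|R|=(1/2-o(1))N$ and $|P|=|R|+2n$ entries, and their bulks have $M=(1-o(1))N$ entries in total.

**The tiles.** Both $\mathcal T$ and $\mathcal U$ contain a common set $\mathcal C$. It consists of the tiles of both vaults and
$$A=[\kappa_R,\kappa_A,y_1,\dots,y_\alpha],\qquad[\kappa_R,\kappa_P,g_1,\dots,g_K],\qquad[g_0,g_i]\quad(1\le i\le K).$$
Every $x$ that fits $\mathcal C$ satisfies
$$x(\kappa_R)+x(\kappa_P)=Kg_0 .\tag2$$

The target $\mathcal T$ also contains
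$$[\kappa_R],\qquad[z],\qquad\text{all }[w_{j\ell},v_\ell],\qquad\text{all }[v_\ell,v_{\neg\ell},g_0].$$

The candidate set $\mathcal U$ also contains
$$W=[\kappa_R,\text{both bulks},y_1],\qquad[y_1],\qquad[z,u_1,\dots,u_s],\qquad\text{all }[u_j,w_{j\ell}],\qquad\text{all }[w_{j\ell}].$$

We have $\sigma(W)=\sigma(\kappa_R)=1$, and all other tiles are balanced. We say that $\mathcal V\subseteq\mathcal U$ *picks* $\ell$ in clause $j$ if it contains both $[u_j,w_{j\ell}]$ and $[w_{j\ell}]$.

**The effect of $W$ on the target.** Every $x$ that fits $\mathcal T$ has $z=0$ and $x(\kappa_R)=1$. By Lemma 2(a), it equals $\sigma$ on $R$, and both bulks sum to 0. Adding $W$ to $\mathcal T$ therefore adds exactly the constraint $y_1=0$.

Within $\mathcal T$, the columns of $\kappa_A,y_1,\dots,y_\alpha$ occur only in $A$, which requires their $(2\alpha+1)n$ entries to sum to $-1$. Their cost can thus be minimised separately from the rest. The constraint $y_1=0$ leaves $(2\alpha-1)n$ entries to carry this sum. By Lemma 1(b),
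$$\beta:=I(\mathcal T\cup\{W\})-I(\mathcal T)=\psi((2\alpha-1)n)-\psi((2\alpha+1)n)=\frac{1+o(1)}{4\alpha^2n}=\frac{2+\delta+o(1)}{4N}.\tag3$$

**Satisfiable formulas.** Fix a satisfying assignment. Obtain $\mathcal V$ from $\mathcal U$ by removing $[u_j,w_{j\ell}]$ and $[w_{j\ell}]$ whenever $\ell$ is false. Let $F=I(\mathcal V\cup\mathcal T)$.

Suppose $x$ fits $\mathcal V$. Every clause has a picked literal, so all $u_j=0$, and hence $z=0$. Also $y_1=0$. Both bulks sum to 0, so $W$ gives $x(\kappa_R)=1$.

Thus, whether $x$ fits $\mathcal V$ or $\mathcal T\cup\{W\}$, it fits $\mathcal C$, $W$, $[z]$, $[y_1]$ and $[\kappa_R]$. By (2) and Lemma 2(a), it has $|g_0|\le2/K$. In either case, overwrite the following wires:
$$u_j=0,\qquad v_\ell=\begin{cases}0&\ell\text{ true},\\-g_0&\ell\text{ false},\end{cases}\qquad w_{j\ell}=-v_\ell .$$
The result fits $\mathcal V\cup\mathcal T$. The cost rises by at most $O(s/(K^2n))=o(1/N)$. Applying this to the two minimisers gives
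$$F\le I(\mathcal V)+o(1/N),\qquad F\le I(\mathcal T)+\beta+o(1/N).$$
Since $F\ge|R|\ln2$, we obtain
$$d(\mathcal V,\mathcal T)=\frac{2F-I(\mathcal V)-I(\mathcal T)}F\le\frac{\beta+o(1/N)}{|R|\ln2}=\Big(1+\frac\delta2+o(1)\Big)\theta\le(1+\delta)\theta .$$

**Unsatisfiable formulas.** Let $\mathcal V\subseteq\mathcal U$. If $W\notin\mathcal V$, all its tiles are balanced. Then $I(\mathcal V)=0$, and $d(\mathcal V,\mathcal T)\ge1$ by (1). If $W\in\mathcal V$, we show that
$$I(\mathcal V\cup\mathcal T)\ge I(\mathcal V)+I(\mathcal T)+\frac\delta{5N},\tag4$$
which again gives $d(\mathcal V,\mathcal T)\ge1$.

*Case 1: $\mathcal V$ picks no literal in some clause $j$.* Put $\gamma=1/M$ on every bulk entry, and set $z=-n\gamma$ and $u_j=n\gamma$. For each $\ell$ with $[u_j,w_{j\ell}]\in\mathcal V$, set $w_{j\ell}=-n\gamma$. This is allowed because $[w_{j\ell}]\notin\mathcal V$ for such $\ell$. Set everything else to 0.

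This matrix fits the vault tiles by Lemma 2(c), and the other tiles of $\mathcal V$ by inspection. At most five wires are non-zero, so
$$I(\mathcal V)\le\psi(M)+O(n\gamma^2)=\frac{1+o(1)}{2N}.$$
Since $I(\mathcal V\cup\mathcal T)\ge I(\mathcal T)+\beta$, inequality (4) follows from (3). This case does not use unsatisfiability, so no single candidate ever has distance below 1.

*Case 2: $\mathcal V$ picks a literal in every clause.* The formula is unsatisfiable, so $\mathcal V$ picks some $\ell$ and also $\neg\ell$. Every $x$ that fits $\mathcal V\cup\mathcal T$ then has $v_\ell=v_{\neg\ell}=0$, and hence $g_0=0$. By (2), $x(\kappa_P)=-1$. Lemma 2(a) now determines both vaults, so
$$I(\mathcal V\cup\mathcal T)\ge(2|R|+2n)\ln2 .$$

On the other hand, take $x=\sigma$ on $R$, $\;x(\kappa_A)=-1$, $\;g_0=1/K$, and $g_i=-1/K$ for $i\ge1$. Set everything else to 0. This matrix fits $\mathcal U$. If we change all $v_\ell$ to $-1/(2K)$ and all $w_{j\ell}$ to $1/(2K)$, it fits $\mathcal T$.

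In both matrices, each column outside $R$ is constant with sum in $[-1,1]$, and so costs at most $1/n$. Thus $I(\mathcal V)$ and $I(\mathcal T)$ are each at most $|R|\ln2+1$, and (4) follows. ∎

### Proof of Corollary 1

Take the instance above with $\delta=1/2$, and let $r=2N^3$. Define vectors of length $r$ by
$$a=(1,-1,\dots,1,-1),\qquad b=\Big(1,-\frac1{r-1},\dots,-\frac1{r-1}\Big).$$
Replace $\sigma$ by the Kronecker product $(aa^{\mathsf T})\otimes\sigma$, and keep $\mathcal T$ and $\mathcal U$ in its top left block. Every row and column is now balanced, so $\mathcal B$ carries no information.

Let $\mathcal S\subseteq\mathcal T\cup\mathcal U$, and write $I'$ for information in the new dataset. If $x$ fits $\mathcal S$ in the old dataset, then $(bb^{\mathsf T})\otimes x$ fits $\mathcal S\cup\mathcal B$ in the new one. Its additional entries cost at most $(\|b\|_2^4-1)N\le3N/(r-1)$. Conversely, a matrix fitting $\mathcal S$ in the new dataset can be restricted to the top left block. Hence
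$$I(\mathcal S)\le I'_{\mathcal B}(\mathcal S)\le I(\mathcal S)+O(N^{-2}).$$

Sets of balanced tiles still have information exactly 0, and the slack in (4) absorbs the error. So unsatisfiable formulas give $\mathrm{OPT}=1$, while satisfiable ones give $\mathrm{OPT}=O(N^{-2})$. The new dataset has $N'=4N^7$ entries, and $N^{-2}=o(N'^{-1/4})$. ∎

### Proof of Theorem 3

FITAMIN first chooses a tile of maximum information. By Lemma 1 this information is at least $1/(2N)$, while $I(\mathcal T)\le N\ln2$. This proves (a).

For (b), take a gap cover instance with $c=12\rho$ whose sets $S_j$ include all singletons. Let $s$ be the number of elements plus the number of sets. Let $n$ be the least odd integer exceeding $s^3$ and a sufficiently large constant.

The $n$-by-$n$ dataset has a wire $z$, a wire $u_\xi$ for each $\xi\in X$, and a wire $w_j$ for each set. It also has one vault $R$, as wide as possible, attached to $z$ and with $\sigma(\kappa)=1$. Its bulk has $M=(1-o(1))N$ entries.

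The *base* tiles are those of the vault, together with
$$W=[\kappa,\text{bulk}],\qquad[z,(u_\xi)_{\xi\in X}],\qquad[w_j,(u_\xi)_{\xi\in S_j}]\ \text{ for each }j .$$
There are at most $5n$ of them. The *row tiles* of $S_j$ are the $n$ rows of the wire $w_j$, each a balanced tile with two entries. Let $\mathcal T$ contain all base and row tiles, and let $k=(q+5)n$.

Suppose $\mathcal L$ contains the base tiles and all row tiles of some sets that partition $X$. For these sets $w_j=0$, and so $\sum_{\xi\in S_j}u_\xi=0$. Summing over the partition gives $z=0$. Then $W$ and Lemma 2(a) force $x=\sigma$ on $R$. Conversely, the matrix that equals $\sigma$ on $R$ and 0 elsewhere fits all of $\mathcal T$. Hence $I(\mathcal L)=I(\mathcal T)=|R|\ln2$.

The singletons form a partition, so this value of $I(\mathcal T)$ holds in every instance. A partition into at most $q$ sets gives distance 0 with at most $k$ tiles.

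Now suppose that every cover needs more than $12\rho q$ sets, and let $|\mathcal L|\le\rho k$. Call a set *heavy* if more than half of its row tiles are in $\mathcal L$. There are at most $2\rho(q+5)\le12\rho q$ heavy sets, so some element $\xi$ lies in none of them.

Put $\gamma=1/M$ on the bulk, and set $z=-n\gamma$ and $u_\xi=n\gamma$. For each $S_j$ containing $\xi$, spread $-n\gamma$ evenly over those entries of $w_j$ whose row tile is not in $\mathcal L$. There are at least $n$ such entries. Set everything else to 0. This matrix fits $\mathcal L$, so
$$I(\mathcal L)\le\psi(M)+(s+2)n\gamma^2=\frac{1+o(1)}{2N}.$$
Dividing by $I(\mathcal T)=(1-o(1))N\ln2$ gives $d(\mathcal L,\mathcal T)\ge1-(1+o(1))\theta/2$. ∎

### Proof of Theorem 4

Let $Q=\lceil9/\varepsilon\rceil$, and take a label cover instance with edge set $E$ and $\eta=1/(2Q^7)$.

The dataset has two rows. Each edge gets $Q$ *blue* columns, which have ones in both rows. Each row $i$ has its own *red* columns, which have a one in row $i$ only. These consist of $|E|$ shared columns, and $\deg(v)$ columns for each pair $(v,a)$ of a vertex and a label.

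For each row $i$, edge $uv$ and allowed pair $(a,a')$, we make a candidate itemset. It contains the blue columns of $uv$, the shared red columns of row $i$, and the red columns of row $i$ for $(u,a)$ and $(v,a')$. Only row $i$ contains this itemset. In (a), the target is the itemset of all blue columns.

Suppose $\mathcal V$ covers $b_i$ blue and $r_i$ red entries in row $i$. Write $b=b_1+b_2$ and $r=r_1+r_2$. In units of $\ln 2$, we have $I(\mathcal V)=b+r$, and $I(\mathcal T)=2Q|E|$ for either target. The union has information $2Q|E|+r$ in (a). In (b) it has $2Q|E|+2r$, because a covered red entry and its margin determine the other entry of the column. By (1),
$$1-d=\frac b{2Q|E|+r}\ \text{ in (a)},\qquad1-d=\frac{b-r}{2Q|E|+2r}\ \text{ in (b)}.$$

A labelling that satisfies every edge, used in both rows, gives $b=2Q|E|$ and $r=6|E|$. The two distances are then $3/(Q+3)$ and $9/(Q+6)$, both at most $\varepsilon$.

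Now suppose no labelling satisfies more than $\eta|E|$ edges. We claim that, for each row,
$$r_i\le Q^2|E|\quad\text{implies}\quad b_i\le|E| .\tag5$$
Let $\Lambda(v)$ be the labels of $v$ used by $\mathcal V$ in row $i$. Then $\sum_{uv\in E}(|\Lambda(u)|+|\Lambda(v)|)\le r_i\le Q^2|E|$. So the summand exceeds $2Q^3$ for at most $|E|/(2Q)$ edges.

Label each vertex independently and uniformly from $\Lambda(v)$, or arbitrarily if this set is empty. Every other edge covered in row $i$ is satisfied with probability at least $Q^{-6}$. There are thus at most $\eta Q^6|E|=|E|/(2Q)$ such edges. In total at most $|E|/Q$ edges are covered, which proves (5).

For (a), either $b\le2|E|$ or $r>Q^2|E|$. Since $b\le2Q|E|$, both cases give $1-d\le2/Q\le\varepsilon$.

For (b), any row used by $\mathcal V$ has $r_i\ge|E|$, because of the shared columns. By (5), either $b_i\le|E|\le r_i$ or $b_i\le Q|E|<r_i$. Hence $b\le r$, and $d\ge1$. ∎

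### Proof of Theorem 5

In the last two proofs we work with entry probabilities, and use the inequality
$$h(t)\le t\ln(\mathrm e/t)\le t\ln\mu+1/\mu\qquad(0\le t\le1,\ \mu>0).\tag6$$
The second step follows by maximising $t\ln(\mathrm e/(t\mu))$ over $t$.

Take a gap cover instance with $c=2\rho$ and $|X|=n\ge2$, and let $k=q$. The dataset has rows $0,\dots,n$. It has columns $1,\dots,n$ and one further column for each element of $X$, so $N=2n(n+1)$.

Row 0 has ones everywhere except in column 1. Row $i\ge1$ has ones exactly in columns $1,\dots,i$. We call rows $1,\dots,n$ the *body*. For each set $S$ in the family, $\mathcal T$ contains the tile of the itemset $S\cup\{2,\dots,n\}$, which occurs only in row 0.

**Covers determine the data.** If the sets of $\mathcal L$ cover $X$, then $\mathcal L$ and the row margin determine row 0. The column margins then force the element columns to vanish in the body. Row $n$ must therefore have ones in all of columns $1,\dots,n$. This exhausts column $n$, and induction determines the remaining rows. Hence $I_{\mathcal B}(\mathcal L)=I_{\mathcal B}(\mathcal T)=H(\mathcal B)$, and the distance is 0.

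**The margins leave much entropy.** Number one element column $n+1$. Consider the entries $(0,1)$ and $(0,n+1)$, and the entries $(i,i)$ and $(i,i+1)$ for $1\le i\le n$. Every row and column that meets them does so in a single one and a single zero. Replacing them all by $1/2$ preserves the margins, so $H(\mathcal B)\ge(2n+2)\ln2$.

**Other selections reveal little.** Suppose the sets of $\mathcal L$ miss an element $\xi$. Let $p$ be the model of $\mathcal B$, and put $\pi_j=1-p(0,j)$. Then $\sum_j\pi_j=1$. If column $j$ has $c_j$ ones in $D$, its sum under $p$ in the body is $c_j-1+\pi_j$. Here $c_j=1$ for element columns, and $c_j\ge2$ for the others. We modify $p$ in two steps.

First, replace row 0 by a row of ones with a single zero at $\xi$. In each body row, move all mass in the element columns to column $\xi$. The body of the element columns has total mass at most 1, as do the $\pi_j$. By (6) with $\mu=N$, we lose at most $2(1+\ln N)$ entropy.

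Second, process the columns $j\le n$ with $\pi_j>0$ in turn. When we reach $j$, column $\xi$ has a body sum $\omega\le1-\pi_j$, and column $j$ has body sum at least $1+\pi_j$. Replace their body vectors $f_j,f_\xi$ by
$$(1-\lambda)f_j+\lambda f_\xi\quad\text{and}\quad\lambda f_j+(1-\lambda)f_\xi,\qquad\lambda=\frac{\pi_j}{c_j-1+\pi_j-\omega}\in\Big(0,\frac12\Big].$$
This moves mass $\pi_j$ to column $\xi$ and preserves row sums. By concavity, it does not lower the entropy.

At the end, column $\xi$ has body sum 1, and every other column $j$ has body sum $c_j-1$. So all margins hold, as do all tiles of $\mathcal L$. Hence $I_{\mathcal B}(\mathcal L)\le2(1+\ln N)$. Using $n+1\ge\sqrt{N/2}$ and $N\ge12$, we get
$$1-d(\mathcal L,\mathcal T;\mathcal B)\le\frac{1+\ln N}{(n+1)\ln2}\le\frac{3\ln N}{\sqrt N}.$$
In the second case of gap cover, this applies to every $\mathcal L$ with at most $\rho k$ tiles. ∎

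### Proof of Theorem 6

Both models have independent entries, so $I_{\mathcal B}(\mathcal L)=KL(\mathcal L\cup\mathcal B\,\|\,\mathcal B)$ is a sum of non-negative divergences, one per entry. A covered entry contributes $-\ln p_e\ge1-p_e$. This proves the lower bound.

For the upper bound, note that $D-p$ has zero row and column sums. Regard a positive entry as flow from its row to its column, and a negative entry as flow in the opposite direction. This is a circulation, so it decomposes into weighted directed simple cycles. Each has at most $2\min(n,m)\le2\sqrt N$ edges.

Obtain $p'$ from $p$ by adding the cycles that pass through an entry covered by $\mathcal L$. Their total weight is at most $Z(\mathcal L)$, so $\|p'-p\|_1\le2\sqrt N\,Z(\mathcal L)$. The matrix $p'$ lies entrywise between $p$ and $D$, has the correct margins, and equals 1 on all covered entries.

Subadditivity and symmetry of $h$ give $|h(a)-h(b)|\le h(|a-b|)$. By (6) with $\mu=2N$,
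$$I_{\mathcal B}(\mathcal L)\le\sum_e\big(h(p_e)-h(p'_e)\big)\le2\sqrt N\ln(2N)\,Z(\mathcal L)+\tfrac12 .$$

Finally, let $\mathcal L^*$ be optimal, with $I_{\mathcal B}(\mathcal L^*)\ge1$. Then $Z(\mathcal L^*)\ge I_{\mathcal B}(\mathcal L^*)/(4\sqrt N\ln(2N))$. As $Z$ is a weighted coverage function, the greedy set $\mathcal G$ of $k$ tiles satisfies $Z(\mathcal G)\ge(1-1/\mathrm e)Z(\mathcal L^*)$ (Nemhauser et al. 1978). We also have $I_{\mathcal B}(\mathcal G)\ge Z(\mathcal G)$. Since $4/(1-1/\mathrm e)<6.4$, the stated ratio follows, with room for the inverse-polynomial error in computing $p$. ∎
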